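\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{The Binary Symmetric Channel Minimizes the R\'enyi Strong Data Processing Constant at Fixed $\chi^2$ Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strong data processing inequality (SDPI) measures how much a channel shrinks a divergence. Jin, Esposito and Gastpar showed that the SDPI constant of R\'enyi divergence of order $\alpha>1$ is at least that of the $\chi^2$-divergence. We find the best possible bound of this kind for the distribution-independent constants. For every finite channel and every $1<\alpha<\infty$, the R\'enyi constant is at least that of the binary symmetric channel with the same $\chi^2$ constant $t$. For $\alpha\ge2$ this bound exceeds $t$ whenever $0<t<1$, by a factor of more than $0.8\alpha$ as $t\to0$. For a fixed input distribution and $\alpha\ge2$, we prove a second bound, which improves on the $\chi^2$ constant when that constant lies in $(0,1/2)$. At $\alpha=2$ the second bound is optimal for all sufficiently small values of the constant.
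\end{abstract}

\section{Introduction}

Passing two distributions $\nu,\mu$ through a channel $K$ cannot increase a divergence $D$ between them. The largest fraction that survives is the SDPI constant \cite{AG,Rag},
\[
\eta_D(\mu,K)=\sup_{\nu:\,0<D(\nu\|\mu)<\infty}\frac{D(\nu K\|\mu K)}{D(\nu\|\mu)},\qquad \eta_D(K)=\sup_\mu\eta_D(\mu,K).
\]
Among smooth $f$-divergences with $f''(1)>0$, the $\chi^2$-divergence has the smallest constant \cite{Rag}.

The R\'enyi divergence $D_\alpha(\nu\|\mu)=\frac1{\alpha-1}\log\sum_x\nu(x)^\alpha\mu(x)^{1-\alpha}$ is not an $f$-divergence \cite{vEH}. Write $\eta_\alpha$ for its constant. By perturbing $\mu$, Jin, Esposito and Gastpar \cite[Theorem 1 and Corollary 2]{JEG} proved that, for $\alpha>1$,
\begin{equation}\label{eq:old}
\eta_\alpha(\mu,K)\ge\eta_{\chi^2}(\mu,K),\qquad \eta_\alpha(K)\ge\eta_{\chi^2}(K).
\end{equation}
Vandenbroucque, Esposito and Gastpar \cite{VEG1,VEG2} asked whether better lower bounds exist. They bounded $\eta_\alpha$ from below by the constant of the Hellinger divergence of order $\alpha$. That bound requires another optimization over the inputs of $K$, and at $\alpha=2$ it equals \eqref{eq:old}. They also proved that $\eta_\alpha(K)=\eta_{\chi^2}(K)$ for $\alpha\le1$, and that the binary symmetric channel (BSC) \emph{maximizes} $\eta_\alpha(K)$ at a given level of local differential privacy.

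In this paper we determine the smallest value of $\eta_\alpha(K)$ compatible with a given $\eta_{\chi^2}(K)$. Let
\[
\beta_\alpha(t)=\eta_\alpha\Big(\mathrm{BSC}\big(\tfrac{1-\sqrt t}2\big)\Big),\qquad 0\le t\le1.
\]
This BSC has $\chi^2$ constant $t$. Theorem~\ref{thm:main} states that, for every finite channel and every $1<\alpha<\infty$,
\[
\eta_\alpha(K)\ge\beta_\alpha\big(\eta_{\chi^2}(K)\big).
\]
We show that $\beta_\alpha(t)>t$ for $\alpha\ge2$ and $0<t<1$. For $\alpha$ close to $1$, computations in \cite{Yad} suggest that $\beta_\alpha(t)=t$. Theorem~\ref{thm:fixed} sharpens the first inequality in \eqref{eq:old} when $\alpha\ge2$ and $0<\eta_{\chi^2}(\mu,K)<1/2$. We prove its optimality only for $\alpha=2$ and small constants.

The closest extremal result concerns binary-input \emph{symmetric} channels. Among those with a given $\chi^2$ constant, the BSC is the noisiest in the less noisy order \cite{RP}; see also \cite{MP,HS}. This gives Theorem~\ref{thm:main} for such channels when $\alpha\le2$. The ordering fails for asymmetric channels \cite{HS}, so we argue differently. A moment comparison, which is the classical argument for Gauss quadrature \cite{KS}, replaces $K$ by a channel with two outputs. We then compare that channel with the BSC along a path of constant $\eta_{\chi^2}$.

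\section{Preliminaries and Notations}

Alphabets are finite and logarithms are natural. We write $m=\alpha-1>0$ and $\bar u=1-u$, and $\Psi[x_0,\dots,x_j]$ denotes a divided difference. We use four known facts.
\begin{enumerate}
\item[(F1)] $\eta_{\chi^2}(K)$ is the largest $\chi^2$ constant of a two-row subchannel of $K$ \cite{OP}.
\item[(F2)] If two rows of $K$ have different supports, then $\eta_\alpha(K)=1$ for $\alpha>1$ \cite[Theorem 9]{VEG2}.
\item[(F3)] For $\alpha\ge2$, the supremum defining $\eta_\alpha(K)$ may be restricted to point masses $\nu$, with $\mu$ supported on that point and one other \cite[Theorem 6]{VEG2}.
\item[(F4)] $\eta_\alpha(\mu,K)$ is nondecreasing in $\alpha\ge1$ \cite[Theorem 1]{VEG2}.
\end{enumerate}
For a channel with rows $K_0,K_1$, put $K_u=\bar uK_0+uK_1$ and
\[
H(K;p,q)=\sum_jK_p(j)^\alpha K_q(j)^{1-\alpha},\qquad R(K;p,q)=\frac{\log H(K;p,q)}{\log H(I;p,q)},
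\]
where $I$ is the identity channel. Thus $\eta_\alpha(K)=\sup_{p,q}R(K;p,q)$. Also
\[
\chi_K(u):=\eta_{\chi^2}(\mathrm{Ber}(u),K)=1-\sum_j\frac{K_0(j)K_1(j)}{K_u(j)}.
\]

Finally, let $h(x)=(1+x)\log(1+x)-x$ and $\kappa(x)=1+h(x)/x$ for $x>0$. Taylor's formula gives $h(x)=\frac{x^2}2\E\frac1{1+xU}$, where $U$ has density $2\bar u$ on $[0,1]$. Hence $h(x)/x^2$ decreases from $1/2$, and $\kappa$ is concave with $\kappa(0+)=1$. With $c=1+x/3$,
\[
\E\frac1{1+xU}=\frac1c+\frac{x^2}{c^2}\,\E\frac{(U-1/3)^2}{1+xU}\le\frac1c+\frac{x^2}{18c^2}.
\]
Taking reciprocals gives
\begin{equation}\label{eq:h}
\frac1{h(x)}\ge\frac2{x^2}+\frac2{3x}-\frac19 .
\end{equation}

\section{The optimal lower bound for $\eta_\alpha(K)$}

\begin{thm}\label{thm:main}
For every $1<\alpha<\infty$ and $0\le t\le1$, and with $K$ ranging over all finite channels,
\[
\min\{\eta_\alpha(K):\eta_{\chi^2}(K)=t\}=\beta_\alpha(t).
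\]
\end{thm}

The BSC attains the value $\beta_\alpha(t)$, so only the lower bound needs proof. We give a common reduction and then treat three ranges of $\alpha$.

\subsection{Reduction to two outputs}

Deleting rows cannot increase $\eta_\alpha$, and $t=0$ is trivial. By (F1) and (F2), we may assume that $K$ has two distinct, strictly positive rows. Then $0<t<1$. After relabeling the inputs, $t=\max\chi_K=\chi_K(s)$ for some $s\in(0,1/2]$. Put
\[
d=1-2s,\qquad k=\sqrt{t+\bar t d^2},\qquad \w(x)=\Big(\frac{1-x}{1+d},\frac{1+x}{1-d}\Big).
\]
Each column of $K$ can be written as $(K_0(j),K_1(j))=K_s(j)\w(x_j)$ with $|x_j|<1$. Let $X=x_j$ with probability $K_s(j)$. The row sums give $\E X=-d$, and $\chi_K(s)=t$ gives $\E X^2=k^2$. The condition $\chi_K'(s)=0$ reads $\E(1-X^2)(X+d)=0$, so $\E X^3=-dk^2$.

The variable $X_d$ that equals $\pm k$ with probability $(1\mp d/k)/2$ has the same first three moments. Let $W_d$ be the channel with outputs $\pm$ and columns $\Pr(X_d=\pm k)\,\w(\pm k)$. Its $+$ column is
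\[
(A,B)=\Big(\frac12-\frac{t+\bar td}{2k},\ \frac12+\frac{t-\bar td}{2k}\Big).
\]
We keep $t$ fixed and regard $d\in[0,1)$ as a parameter. Then $W_0$ is the BSC in the definition of $\beta_\alpha(t)$. With $a_u=(u\bar s-\bar us)/(u\bar s+\bar us)$, direct calculation gives
\begin{equation}\label{eq:path}
\frac{\partial}{\partial d}(A,B)=-\frac{t\bar t(1-d^2)}{2k^3}\,\w(0),\qquad \chi_{W_d}(u)=t\,\frac{1-a_u^2}{1-a_u^2k^2}.
\end{equation}

For $0<q<1$ and $p\ne q$, set $F(w_0,w_1)=(\bar pw_0+pw_1)^\alpha(\bar qw_0+qw_1)^{1-\alpha}$ and $\Phi(x)=F(\w(x))$. Since $F$ is homogeneous of degree one,
\[
H(K;p,q)=\E\Phi(X),\qquad H(W_d;p,q)=\E\Phi(X_d).
\]
Up to a positive constant,
\begin{equation}\label{eq:phi}
\Phi''(x)\propto(1+a_px)^{\alpha-2}(1+a_qx)^{-\alpha-1}.
\end{equation}

\begin{lem}\label{lem:gauss}
Let $\Psi$ be smooth on $(-1,1)$. If $\Psi[-k,-k,k,k,x]\ge0$ for all $x\in(-1,1)$, then $\E\Psi(X)\ge\E\Psi(X_d)$. This holds in particular if $\Psi''$ is convex.
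\end{lem}
\begin{proof}
The function $\Psi(x)-(x^2-k^2)^2\Psi[-k,-k,k,k,x]$ is a cubic polynomial. It has the same mean under $X$ and $X_d$, and it agrees with $\Psi$ at $\pm k$.
\end{proof}

\begin{lem}\label{lem:der}
Moving $(A,B)$ with velocity $-\w(x_0)$ changes $H(W_d;p,q)$ at the rate $\int_{-k}^k(x-x_0)\Phi''(x)\,dx$. The same holds for $I$, with $k$ replaced by $1$. In particular, $\partial_dH(W_d;p,q)$ has the sign of $\int_{-k}^kx\Phi''(x)\,dx$.
\end{lem}
\begin{proof}
We have $H=F(A,B)+F(\bar A,\bar B)$, and the two arguments are multiples of $\w(k)$ and $\w(-k)$. The gradient of $F$ is homogeneous of degree zero. By Euler's identity, $\nabla F(\w(x))\cdot\w(x_0)=\Phi(x)+(x_0-x)\Phi'(x)$, whose derivative in $x$ is $(x_0-x)\Phi''(x)$. The last claim follows from \eqref{eq:path}.
\end{proof}

\subsection{Orders $1<\alpha\le2$}

Here $\Phi''$ is log-convex, so Lemma~\ref{lem:gauss} gives
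\[
\eta_\alpha(K)\ge G(d):=\sup_{0<q<p\le1}R(W_d;p,q).
\]
By symmetry $G(0)=\beta_\alpha(t)$. It remains to show that $G$ is nondecreasing.

The ratio $R(W_d;p,q)$ extends to $0\le q\le p\le1$, continuously in $(d,p,q)$. Its value is $\chi_{W_d}(q)$ on the diagonal and $0$ at $q=0$. At the two diagonal corners this follows because the output divergence is $O((p-q)^2)$, while the input divergence is at least $(p-q)^2/(2\max_{q\le u\le p}u\bar u)$. Thus $G$ is continuous and $G\ge t$.

We show that the lower right Dini derivative of $G$ is nonnegative everywhere, which suffices. This is clear where $G(d)=t$. Otherwise the supremum is attained at some $0<q<p\le1$. Put
\[
M(r)=\int_{-r}^rx\Phi''(x)\,dx\Big/\int_{-r}^r\Phi''(x)\,dx .
\]
By Lemma~\ref{lem:der}, it is enough to prove $M(k)\ge0$ at this maximizer.

Let $x_0=M(1)$ and $(w_0,w_1)=\w(x_0)$. Move each $u\in\{p,q\}$ with velocity $-(\bar uw_0+uw_1)$, which is a feasible direction. For a channel with two outputs, this is the same as moving $(A,B)$ with velocity $-(B-A)\w(x_0)$. By Lemma~\ref{lem:der}, the input divergence is stationary. Maximality prevents the output divergence from increasing, so
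\begin{equation}\label{eq:kkt}
M(k)\le M(1).
\end{equation}

Write $a=a_p$ and $b=a_q$, so that $a>b$. By \eqref{eq:phi}, $-M(r)$ is the average over $[0,r]$ of $x\tanh\Gamma(x)$, with weight $\Phi''(x)+\Phi''(-x)$, where
\[
\Gamma(x)=\frac12\log\frac{\Phi''(-x)}{\Phi''(x)}=(2-\alpha)\artanh(ax)+(1+\alpha)\artanh(bx).
\]
If $b\ge0$, then $\Gamma$ is nondecreasing. If $b<0$ and $a\le-b$, then $\Gamma\le0$. If $a>-b>0$, then $(1-b^2x^2)\Gamma'(x)$ is nondecreasing. In each case $x\tanh\Gamma(x)$ is strictly increasing from any point where it is positive.

Suppose that $M(k)<0$. Then this function is maximal over $[0,k]$ at $k$, and is larger still on $(k,1)$. Hence $M(1)<M(k)$, contrary to \eqref{eq:kkt}. This proves Theorem~\ref{thm:main} for $\alpha\le2$. \hfill$\square$

\subsection{Orders $\alpha\ge3$}

We first set up notation for all $\alpha>2$. Take $p=1$ and put
\[
q=\frac1{1+z},\qquad y=z\,\frac{1-d}{1+d},\qquad \zeta=\frac{y-1}{y+1}=-a_q,\qquad \pi(x)=\frac{(1-\zeta)(1+x)}{2(1-\zeta x)}.
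\]
Under the prior $\mathrm{Ber}(q)$, the posterior probability of input $1$ is $\pi(X)$. Moreover,
\[
q=\pi(-d),\qquad q^m\Phi(x)=\frac{1+x}{1-d}\,\pi(x)^m .
\]
Let $\pi_\pm=\pi(\pm k)$ and
\[
\phi=q^mH(W_d;1,q)=B\pi_+^m+\bar B\pi_-^m,\qquad R_d(z)=R(W_d;1,q)=1-\frac{\log\phi}{m\log q}.
\]
As $z\to0$ or $z\to\infty$, $R_d(z)\to0$ locally uniformly in $d$. Thus $G(d):=\max_zR_d(z)$ exists and is continuous, and $G(0)=\beta_\alpha(t)$ by (F3). Since $z\,\partial_z\log\pi_\pm=-\bar\pi_\pm$, a critical point of $R_d$ satisfies
\begin{equation}\label{eq:crit}
-\log\phi=m\kappa(z)\,(\bar\omega\bar\pi_++\omega\bar\pi_-),\qquad \omega=\bar B\pi_-^m/\phi .
\end{equation}

\begin{lem}\label{lem:crit}
At every critical point of $R_d$, either $y>1$ or $mh(y)>1$.
\end{lem}
\begin{proof}
Suppose that $y\le1$ and $mh(y)\le1$. Put $\psi(u)=\log u+\kappa(z)\bar u$ and $D=D_{\rm KL}(\mathrm{Ber}(\omega)\|\mathrm{Ber}(\bar B))$. Then \eqref{eq:crit} reads
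\begin{equation}\label{eq:crit2}
D=m\big(\bar\omega\psi(\pi_+)+\omega\psi(\pi_-)\big).
\end{equation}
Let $\epsilon=(1-k)/(1+k)$. Then $\pi_+=1/(1+y\epsilon)$ and $\pi_-=1/(1+y/\epsilon)$. Set $r=\pi_-/\pi_+$.

\emph{The right side.} Since $\psi(q)=\psi(1)=0$, we have $\psi(u)=\bar u(u-q)j(u)$, where
\[
j(u)=\int_0^\infty\frac{dv}{(v+u)(v+q)(v+1)}
\]
is decreasing. The posterior has mean $q$, so $B\psi(\pi_+)+\bar B\psi(\pi_-)$ has the sign of $\pi_+\bar\pi_+j(\pi_+)-\pi_-\bar\pi_-j(\pi_-)$. This is nonpositive, because $y\le1$ gives $\pi_++\pi_-\ge1$. Hence the right side of \eqref{eq:crit2} is at most $m(\bar B-\omega)\psi(\pi_+)/\bar B$.

Let $l_+=A/B=y\epsilon/z$ and $l_-=\bar A/\bar B=y/(z\epsilon)$. Concavity of $\kappa$ gives
\[
\psi(\pi_+)=\bar\pi_+\big(\kappa(z)-\kappa(zl_+)\big)\le\pi_+l_+(1-l_+)h(z).
\]
Since $1-l_+=\bar B(l_--l_+)$ and $y\le z$,
\[
\psi(\pi_+)/\bar B\le\pi_+(1-\epsilon^2)\,y^2h(z)/z^2\le\pi_+(1-\epsilon^2)h(y).
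\]
With $\theta=(y+\epsilon)/(1+y\epsilon)$, we have $\pi_+(1-\epsilon^2)=1-\epsilon\theta$ and $r=\epsilon/\theta$. Also
\[
\frac{d\log\theta}{d\log\epsilon}=\frac{\epsilon(1-y^2)}{(y+\epsilon)(1+y\epsilon)}\le\frac{1-y}{1+y}.
\]
Integrating up to $\epsilon=1$ gives $\theta^{1+y}\ge\epsilon^{1-y}$, that is, $\epsilon\theta\ge r^{1/y}$. So the right side of \eqref{eq:crit2} is at most $(\bar B-\omega)\,mh(y)(1-r^{1/y})$.

\emph{The left side.} Put $\omega_u=\bar Be^{-u}/(B+\bar Be^{-u})$ and $\lambda=-m\log r$. Then
\[
D=\int_0^\lambda u\,\omega_u\bar\omega_u\,du,\qquad \bar B-\omega=\int_0^\lambda\omega_u\bar\omega_u\,du .
\]
As $e^u\omega_u\bar\omega_u$ increases, the ratio of these integrals is at least the mean of $u$ under the weight $e^{-u}$ on $[0,\lambda]$. Therefore
\[
\frac D{\bar B-\omega}\ge1-\frac\lambda{e^\lambda-1}>1-r^{m/2}\ge\min\{1,my/2\}\,(1-r^{1/y}).
\]
Since $mh(y)\le\min\{1,my/2\}$, this contradicts \eqref{eq:crit2}.
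\end{proof}

Now let $m\ge2$, and let $z$ maximize $R_d$. We claim that $\Phi''$ is convex. From \eqref{eq:phi},
\[
(1+x)^2\,\frac{\Phi^{(4)}(x)}{\Phi''(x)}=Q(v):=(m+2)(m+3)v^2-8(m+2)v+12,\qquad v=\frac{1+\zeta}{1-\zeta x},
\]
and $v$ lies between $1$ and $y$. If $v\ge1$, then $Q(v)\ge Q(1)=(m-1)(m-2)\ge0$.

If $v<1$, then $mh(v)\ge mh(y)>1$ by Lemma~\ref{lem:crit}. By \eqref{eq:h},
\[
u:=(m+2)v\ge\frac2v+\frac23+\frac{17v}9>4 .
\]
Since $Q(v)=(u-4)^2+uv-4$, we obtain
\begin{align*}
81v^2Q(v)&\ge(18-30v+17v^2)^2+9v^2(17v^2+6v-18)\\
&=(18-30v+6v^2)^2+v^2(234-606v+406v^2)>0,
\end{align*}
because $303^2<234\cdot406$. This proves the claim.

Lemma~\ref{lem:gauss} now gives $\eta_\alpha(K)\ge G(d)$. Moreover, $\Phi''$ is convex, nonnegative and zero at $-1$, so it is nondecreasing. By Lemma~\ref{lem:der}, $\partial_dR_d(z)\ge0$ at every maximizer. As before, $G$ is nondecreasing, which proves Theorem~\ref{thm:main} for $\alpha\ge3$. \hfill$\square$

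\subsection{Orders $2<\alpha<3$}

In this range $\Phi''$ is not convex near $-1$. We compensate by using both input letters as point masses. Put $\gamma=m-1\in(0,1)$ and
\[
g_c(u)=\frac{1-u^c}{1-u}=c\int_0^1(1-v\bar u)^{c-1}\,dv .
\]
The function $g_c$ is nonincreasing and convex for $0<c\le1$. It is nondecreasing and concave for $1\le c\le2$.

Let $\chi=\chi_{W_d}(q)$. Under the output law of $W_d$, the posterior $\pi\in\{\pi_+,\pi_-\}$ has mean $q$ and variance $q\bar q\chi$. Let $\hat\E$ denote expectation under this law reweighted by $\pi\bar\pi$. Put $M_\pm=\pi_\pm/q$ and $P(u)=u^\alpha$. For $\zeta\ne0$, the two-point structure gives
\begin{gather}
\frac{1-\phi}{\bar q}=\bar\chi\,\hat\E g_m(\pi),\qquad \hat\E\pi=q+\frac\chi{\bar\chi}(1-\pi_+-\pi_-),\qquad 1-\pi_+-\pi_-=\frac{1-\chi/t}\zeta,\label{eq:II}\\
\frac{H(W_d;1,q)-1}z=\chi\,P[M_-,1,M_+].\label{eq:I}
\end{gather}
For $d=0$ we have $1-\pi_+-\pi_-=\zeta\bar\chi$ and $\zeta=\bar q-q$.

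Let $z_*$ maximize $R_0$, with associated values $q_*$ and $\zeta_*$. Put $n=m(1-\beta_\alpha(t))\in(0,m)$, so that $\phi=q_*^n$ at this maximizer. Since $2h(1)<1$, Lemma~\ref{lem:crit} gives $\zeta_*>0$.

\begin{lem}\label{lem:bsc}
(a) If $n\ge1$, then $mz_*\ge2$. (b) In all cases, $\zeta_*\ge(1-\gamma)/4$.
\end{lem}
\begin{proof}
We work at $d=0$ and omit the stars.

(a) We have $z\partial_z\log\chi=-\zeta\bar\chi$ and $z\partial_z\log M_\pm=\pi_\pm-q$. Moreover, $\pi_+-q\ge q-\pi_-$, since the difference is $\zeta\chi$. By the Hermite--Genocchi formula, $P[M_-,1,M_+]$ is symmetric, increasing and convex in $(\log M_-,\log M_+)$. Its partial derivative in $\log M_+$ is therefore the larger one, and so it is nondecreasing in $z$.

Put $c=m-n\le\gamma$. At the maximizer, the left side of \eqref{eq:I} is tangent to $((1+z)^c-1)/z$. Comparing logarithmic derivatives gives
\[
\zeta\ge1-\frac{c\bar q}{1-q^c}\ge(1-c)\Big(1-\frac1{\kappa(z)}\Big)\ge(1-\gamma)\frac{\bar q}2 .
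\]
Here we used convexity of $c/(1-q^c)$ on $[0,1]$, and $1/\kappa(z)=\bar q/\log(1/q)\le(1+q)/2$. As $\zeta/\bar q=1-1/z$, this is $mz\ge2$.

(b) If $mz\ge2$, then $\zeta\ge(2-m)/(2+m)\ge(1-\gamma)/4$. So assume $n<1$, and suppose that $\zeta<(1-\gamma)/4$. Then $z<5/3$, $\bar q<5/8$ and $m<2-4\zeta$. With $1/z=3/5+v$, \eqref{eq:h} gives
\[
\Big(1+\frac1z\Big)\Big(\frac1{h(z)}-2+4\zeta\Big)\ge\frac{16}{1125}-\frac{19}{225}v+\frac{94}{15}v^2+2v^3>0 .
\]
Thus $mh(z)\le1$. Writing $\kappa=\kappa(z)$ and $\theta=\gamma\bar q/(1+\gamma\bar q)$, we get
\[
\frac1\kappa\ge\frac{m\bar q}{1+\gamma\bar q}=\bar q+q\theta,\qquad \frac{\bar q^2}{6\kappa}\ge\zeta\theta .
\]
The second bound uses $4m\bar q^2\ge(1+\gamma)(1+2\zeta)\ge24\zeta\gamma$. The last inequality is linear in $\zeta$ and holds at both $\zeta=0$ and $\zeta=(1-\gamma)/4$.

Define $\Xi(V)=(1-\bar qV)\log(1-\bar qV)/\log q$. It increases on $[0,1]$, because $q>1/e$. Its power series gives, for $0<V\le1$,
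\begin{equation}\label{eq:Xi}
\frac{\Xi(V)}V=qV+\frac{\bar V}\kappa+\frac1\kappa\sum_{i\ge2}\frac{\bar q^{\,i}(V-V^i)}{i(i+1)}\ge q+\bar V\big(\zeta+\theta(q+\zeta V)\big).
\end{equation}
Equation \eqref{eq:crit} says that $m\bar\chi\,\hat\E\pi^m=\Xi(V_1)$, where $V_1=\bar\chi\,\hat\E g_m(\pi)=g_n(q)<1$.

At $d=0$, reweighting by $\pi\bar\pi$ swaps the two probabilities, so it preserves the variance. Hence
\[
\hat p:=\hat\E\pi=\bar q-\zeta\bar\chi,\qquad \hat\E\pi\bar\pi=\bar\chi\sigma,\qquad \sigma:=q\bar q+\zeta^2\chi\le\bar q\hat p .
\]
Put $\hat x=\bar\chi\sigma/\hat p$ and $J=\gamma\hat p/(1-2\zeta\hat x)$. Since $2\bar q\hat x\le2\bar q^2\bar\chi\le\bar\chi$, we have $J\le\gamma\bar q$, and therefore $(1+J)\theta\ge J$.

The inequalities of Bernoulli and Jensen give
\[
g_\gamma(u)\ge\frac\gamma{1-(1-\gamma)\bar u/2}\ge\frac\gamma{1-2\zeta\bar u}.
\]
Now $g_m(u)=1+ug_\gamma(u)$ and $u^m=u-u\bar ug_\gamma(u)$. Jensen's inequality, with the further weight $\pi$, yields
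\[
V_1\ge V:=\bar\chi(1+J),\qquad \hat\E\pi^m\le\hat p-J\hat x .
\]
By \eqref{eq:Xi}, it follows that
\[
m(\hat p-J\hat x)\ge(1+J)(q+\zeta\bar V)+J\bar V(q+\zeta V).
\]
Substitute $\gamma\hat p=J(1-2\zeta\hat x)$ and $(1+J)(q+\zeta\bar V)=\hat p+J\hat p-\zeta JV$, and divide by $J\bar\chi$. This gives
\[
(m+2\zeta)\frac\sigma{\hat p}\le\zeta+(1+J)(q+\zeta V)\le(\bar q+\zeta\bar\chi)(1+\gamma\bar q).
\]
Hence $(m+2\zeta)\sigma\le(\bar q^2-\zeta^2\bar\chi^2)(1+\gamma\bar q)$. On the other hand,
\[
(1+2\zeta)\sigma-(\bar q^2-\zeta^2\bar\chi^2)=\zeta^2\big(\bar\chi^2+(1+2\zeta)\chi-\bar q\big)\ge\zeta^2\big(\tfrac34-\tfrac58\big)>0 .
\]
Also $(1+2\zeta)(1+\gamma\bar q)\le m+2\zeta$, because $(1+2\zeta)\bar q<15/16$. This is a contradiction.
\end{proof}

\begin{lem}\label{lem:two}
Let $\zeta_0=(1-\gamma)/4$, $0\le\delta<1$ and $\Lambda=\big(\frac{1+\delta}{1-\delta}\big)^2$. Suppose that $0<\zeta<1$ and $\zeta^2\ge\zeta_0^2+(1-\zeta_0^2)\delta^2$. Put $\Psi(x)=(1+x)\pi(x)^m$ and $\rho_k(x)=\Psi[-k,-k,k,k,x]$. Then, for $0\le k<1$ and $|x|<1$,
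\[
\Lambda\rho_k(x)+\rho_k(-x)\ge0 .
\]
If $my\ge2$, then also $\rho_k(x)\ge0$.
\end{lem}
\begin{proof}
Let $\xi=(1+x)/2$, so that $\pi(x)=\xi/(\xi+y\bar\xi)$. Let $b=yS$, where $S\sim\mathrm{Beta}(\gamma,1-\gamma)$. Euler's integral gives $\pi(x)^\gamma=\E\,\xi/(\xi+b\bar\xi)$. Hence
\[
\Psi(x)=\E\,\frac2{y-b}\Big(\frac{y\xi^2}{\xi+y\bar\xi}-\frac{b\xi^2}{\xi+b\bar\xi}\Big).
\]
The relevant divided difference of $1/(1-cx)$ is $c^4/((1-c^2k^2)^2(1-cx))$. Therefore
\[
8\rho_k(x)=\E\frac{T(y)-T(b)}{y-b},\qquad T(b)=\frac b{\xi+b\bar\xi}\Big(\frac{2c(1+c)}{1-c^2k^2}\Big)^2,\quad c=\frac{b-1}{b+1}.
\]
This formula extends to $k=1$. With $\lambda=k^2/(1-\zeta^2k^2)$, we have $(1-c^2k^2)/(1-\zeta^2k^2)=1+(\zeta^2-c^2)\lambda$. So $(1-\zeta^2k^2)^2\rho_k(x)$ is concave in $\lambda$, and it suffices to treat $k=0$ and $k=1$.

\emph{Case $k=0$.} The formula shows that $(\xi+y\bar\xi)\rho_0(x)$ is nondecreasing in $x$. Expanding $\Psi$ to third order at $0$ shows that $\rho_0(-1)$ is a positive multiple of
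\[
(m-1)\big(2(m+1)\zeta-(2-m)\big)+(m+1)(m+2)\zeta^2 .
\]
This is positive, since $\zeta\ge(2-m)/4$. Thus $\rho_0\ge0$.

\emph{Case $k=1$.} Put $\Delta=2-my$. As $\E b=\gamma y$,
\[
8\rho_1(x)=\frac{N(\xi)-y\Delta}{\xi+y\bar\xi},\qquad N(\xi)=\E\frac{(b-1)^2\xi}{\xi+b\bar\xi}.
\]
If $\Delta\le0$, we are done. Let $\Delta>0$, so that $y<2$. We claim that
\begin{equation}\label{eq:N}
N(1/2)\ge\Delta(y+\Lambda).
\end{equation}
Granting this, $\rho_1\ge0$ on $[0,1)$. Since $\Lambda\ge1$, it suffices to consider $x\le0$. With $a=\xi/\bar\xi\le1$, we have $N(\xi)\ge aN(1/2)$ and $N(\bar\xi)\ge N(1/2)$. Hence
\[
8\bar\xi\big(\Lambda\rho_1(x)+\rho_1(-x)\big)\ge\Lambda\Delta\Big(\frac{a(y+\Lambda)-y}{a+y}+\frac1{1+ay}\Big).
\]
The bracket has numerator $a(y+\Lambda+1-y^2)+a^2y(y+\Lambda)\ge0$, as required.

To prove \eqref{eq:N}, let $y_0=(1+\zeta_0)/(1-\zeta_0)$. Then $1+y_0=8/(3+\gamma)$ and
\[
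\Delta_0:=2-my_0=(1-\gamma)^2/(3+\gamma)\le1/3 .
\]
By Cauchy--Schwarz and $y<2/m$,
\[
N(1/2)\ge\frac{(\E\bar S(1-b))^2}{\E\bar S^2(1+b)}=\frac{2(1-\gamma)(1-\gamma y/2)^2}{(2-\gamma)(1+\gamma y/3)}\ge\frac{2(1-\gamma)^2}{(1-\gamma^2)(2-\gamma)(1+5\gamma/3)}.
\]
The last denominator is at most $2+\frac73\gamma-\frac{11}3\gamma^2$. This is at most $\frac3{13}(3+\gamma)^2$, since $3-37\gamma+152\gamma^2>0$. Thus
\[
N(1/2)\ge\frac{26\Delta_0}{3(3+\gamma)}\ge\Delta_0\Big(1+y_0+\frac16\Big).
\]
Next, the hypothesis on $\zeta$ gives
\[
y-y_0=\frac{2(\zeta^2-\zeta_0^2)}{(1-\zeta)(\zeta+\zeta_0)(1-\zeta_0)}\ge\frac{8\delta^2}{1+\zeta_0}\ge6.4\,\delta^2 .
\]
Write $\Delta=\Delta_0(1-u^2)$ with $0\le u<1$. Then $y-y_0\le u^2/3$, so $\delta\le0.23u$. Using $(1-u^2)(1-0.23^2)\le(1-0.23u)^2$, we obtain
\[
(1-u^2)(\Lambda-1)=\frac{4\delta(1-u^2)}{(1-\delta)^2}\le u .
\]
Consequently
\[
\frac{\Delta(y+\Lambda)}{\Delta_0}\le1+y_0+u-\frac53u^2\le1+y_0+\frac3{20},
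\]
which proves \eqref{eq:N}.
\end{proof}

We now finish the proof of Theorem~\ref{thm:main}, in two cases.

\emph{Suppose that $n>1$.} For each $d$ choose $\zeta=\zeta_*$, so that $y=z_*\le z$. By Lemmas~\ref{lem:bsc}(a), \ref{lem:two} and~\ref{lem:gauss}, $H(K;1,q)\ge H(W_d;1,q)$. The quantities $\chi$ and $M_+=\pi(k)/\pi(-d)$ are nondecreasing in $d$. So is
\[
M_-=\bar t\,\frac{(1+d)(1+\zeta d)}{(1+k)(1+\zeta k)},
\]
because $k\ge d$ and $\partial_dk\le1$. Since $m-n<1$, \eqref{eq:I} gives
\[
\frac{H(W_d;1,q)-1}z\ge\frac{(1+z_*)^{m-n}-1}{z_*}\ge\frac{(1+z)^{m-n}-1}z .
\]
Hence $R(K;1,q)\ge(m-n)/m=\beta_\alpha(t)$.

\emph{Suppose that $n\le1$.} Choose
\[
\zeta=\frac{\zeta_*}{\sqrt{1-(1-\zeta_*^2)d^2}}\ge\zeta_*,\qquad \delta=\zeta d .
\]
Then $\zeta^2=\zeta_*^2+(1-\zeta_*^2)\delta^2$, so Lemma~\ref{lem:two} applies by Lemma~\ref{lem:bsc}(b). By \eqref{eq:path}, $\chi$ has the same value as at the BSC maximizer.

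Use two input pairs. In the first, $\nu$ is the point mass at $1$ and $\mu(1)=q_1=\pi(-d)$. In the second, $\nu$ is the point mass at $0$ and $\mu(0)=q_2=\pi(d)$. Exchanging the inputs replaces $(X,d)$ by $(-X,-d)$. Thus the corresponding values of $\phi$ for $K$ are
\[
\phi_1(K)=\frac{\E\Psi(X)}{1-d},\qquad \phi_2(K)=\frac{\E\Psi(-X)}{1+d}.
\]
Put $\lambda_1=\Lambda(1-d)$ and $\lambda_2=1+d$. Lemmas~\ref{lem:two} and~\ref{lem:gauss} give
\begin{equation}\label{eq:both}
\sum_i\lambda_i\phi_i(K)\ge\sum_i\lambda_i\phi_i(W_d).
\end{equation}

For $W_d$, both pairs have the same $\chi$ and the same posterior values $\pi_\pm$. Compared with the BSC maximizer, $\pi_-$ is no larger, and $\pi_++\pi_-$ is no smaller by \eqref{eq:II}. So $[\pi_-,\pi_+]$ contains the posterior interval of the BSC. The secant line of the concave function $g_m$ over the BSC interval therefore dominates $g_m$ at $\pi_\pm$. If $c\ge0$ is its slope, \eqref{eq:II} gives
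\[
\frac{1-\phi_i(W_d)}{\bar q_i}\le g_n(q_*)+c\bar\chi(q_i-q_*).
\]
Since $g_n$ is convex and nonincreasing, it follows that
\[
\phi_i(W_d)-q_i^n\ge C\bar q_i(q_*-q_i),\qquad C=c\bar\chi-g_n'(q_*)\ge0 .
\]
Finally, $q_*\ge q_0:=\pi(0)$, and
\[
\sum_i\lambda_i\bar q_i(q_0-q_i)=q_0\bar q_0(d+\delta)(1-d^2)\Big(\frac\Lambda{(1+\delta)^2}-\frac1{(1-\delta)^2}\Big)=0 .
\]
By \eqref{eq:both}, $\phi_i(K)\ge q_i^n$ for some $i$. That pair has contraction ratio at least $1-n/m=\beta_\alpha(t)$. The proof of Theorem~\ref{thm:main} is complete. \hfill$\square$

\subsection{Explicit form of the bound}

\begin{cor}\label{cor:exp}
Let $2\le\alpha<\infty$ and $t=\eta_{\chi^2}(K)\in(0,1)$. Then
\[
\eta_\alpha(K)\ge\beta_\alpha(t)=\max_{0<q<1}\frac{\log\Big(\frac12\sum_\pm(1\pm\sqrt t)^\alpha\big(1\mp(1-2q)\sqrt t\big)^{1-\alpha}\Big)}{(\alpha-1)\log(1/q)}\ge\log_3\frac{9+15t}{9-t}>t .
\]
Moreover, $\liminf_{t\downarrow0}\beta_\alpha(t)/t\ge8\alpha/(9\log3)>0.8\alpha$.
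\end{cor}
\begin{proof}
The formula is (F3) for the BSC. Take $q=1/3$. The input divergence is $\log3$, and the output divergence is at least its value at order two, which is $\log\frac{9+15t}{9-t}$. The resulting bound is strictly concave in $t$ and equals $t$ at $0$ and $1$. As $t\downarrow0$, the output divergence of order $\alpha$ is $8\alpha t/9+o(t)$.
\end{proof}

\begin{exmp}
If $\eta_{\chi^2}(K)=1/4$, then \eqref{eq:old} and the Hellinger bound of \cite{VEG1} both give $\eta_2(K)\ge0.25$. Corollary~\ref{cor:exp} gives $\eta_2(K)>0.34$.
\end{exmp}

\section{A lower bound for a fixed input distribution}

The choice of $\mu$ was essential above, so a fixed $\mu$ needs a different argument. For $0<\eta<1$, let
\[
\Theta(\eta)=2\max_{M\ge1}\frac{M^\eta-1}M=2\eta(1-\eta)^{1/\eta-1}.
\]
The maximum is attained at $M_*=(1-\eta)^{-1/\eta}$. The function $\Theta$ is increasing, $\Theta(\eta)<\eta$ for $\eta<1/2$, and $\Theta(\eta)/\eta\to2/e$ as $\eta\downarrow0$.

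\begin{thm}\label{thm:fixed}
If $\alpha\ge2$ and $t=\eta_{\chi^2}(\mu,K)\in(0,1/2)$, then
\[
\eta_\alpha(\mu,K)\ge\Theta^{-1}(t)>t .
\]
At $\alpha=2$ this is optimal for small constants: for all sufficiently small $\eta>0$,
\[
\sup\{\eta_{\chi^2}(\mu,K):\eta_2(\mu,K)\le\eta\}=\Theta(\eta),
\]
where the supremum is over all pairs $(\mu,K)$ on finite alphabets.
\end{thm}
\begin{proof}
By (F4), it suffices to take $\alpha=2$, and we may assume $\eta:=\eta_2(\mu,K)<1$. Let $K^*$ be the adjoint channel, which maps $d\nu/d\mu$ to $d(\nu K)/d(\mu K)$. There is a function $g$ with $\E_\mu g=0$, $\E_\mu g^2=1$ and $KK^*g=tg$. As in Cheeger-type arguments, we test with its positive part, choosing the sign so that $\E_\mu g_+^2\ge1/2$. Let $f=g_+/\E_\mu g_+$ and $M=\E_\mu f^2$. Since $KK^*$ is positive semidefinite,
\[
M^\eta\ge\E_{\mu K}(K^*f)^2\ge1+t(\E_\mu fg)^2=1+tM\,\E_\mu g_+^2\ge1+tM/2 .
\]
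Hence $t\le\Theta(\eta)$.

For optimality, fix a small $\eta$ and put $t=\Theta(\eta)$. Define $c$ and $a>0$ by
\[
\frac{4(c+1)}{c+2}=M_*,\qquad \frac{2a^2}{(c+1)(c+2)}=t .
\]
As $\eta\downarrow0$, we have $c\to(2e-4)/(4-e)=1.1208\ldots$ and $a\to0$. Let the input $Z$ be symmetric, with $\Pr(|Z|>x)=(1-x/a)^c$ on $[0,a]$. Let the output be $\pm1$ with probability $(1\pm Z)/2$. The $\chi^2$ constant of this pair is $\E Z^2=t$. For a density $f$ with $\E f^2=M$, we claim that
\begin{equation}\label{eq:sharp}
(\E fZ)^2\le M^\eta-1 .
\end{equation}
This says that the order-two constant is at most $\eta$.

If $M\le1.77$, then $(\E fZ)^2\le t(M-1)\le M^\eta-1$ for small $\eta$. The last step follows from concavity in $M$ and from $\frac2e\cdot0.77<\log1.77$.

Let $M\ge1.77$ and put $u=(M_*/M)^{1/c}$. Since $c\ge1$, we have $\Pr(Z>x)\le\frac12(1-x/a)^c$ for all $x\le a$. Integration gives $\E(Z-a\bar u)_+^2\le\frac t2u^{c+2}$. By Cauchy--Schwarz,
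\[
\E fZ\le a\bar u+\sqrt{Mt\,u^{c+2}/2}=a\Big(1-\frac{cu}{c+2}\Big).
\]
The right side is the tangent at $u=1$ to the function $u\mapsto\sqrt{(M_*u^{-c})^\eta-1}$. This function is convex where $M^\eta\ge(2+2c\eta)/(2+c\eta)$. As $\eta\downarrow0$, that threshold on $M$ tends to $\exp(0.5604\ldots)<1.77$. So for small $\eta$ the function dominates its tangent on the whole range $M\ge1.77$, which contains $M_*$. Applying the same argument to $-Z$ proves \eqref{eq:sharp}.

Finally, replace $Z$ by its conditional expectations over finer and finer finite partitions. Inequality \eqref{eq:sharp} is preserved, and the $\chi^2$ constants tend to $t$.
\end{proof}

Thus, as the $\chi^2$ constant tends to zero, the best factor in the first inequality of \eqref{eq:old} at order two is $e/2$. We have not determined the optimal bound for a fixed input distribution at larger constants or at other orders.

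\end{document}
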